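# When Is the Implicit Bias of a Wide Two-Layer ReLU Network Local?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one input, gradient descent on a wide shallow ReLU network minimizes a local bending energy, whatever the initialization. With $d\ge2$ inputs it minimizes an integral over hyperplanes, weighted by a curvature penalty that depends on the initialization. We determine when this bias is still local, in the sense that a dense wall of training data shields the region it encloses from the labels outside. This happens if and only if $d$ is odd and the curvature penalty is a homogeneous polynomial of degree $d+3$ in the weight and the bias. In that case we write the bias as an explicit differential energy and show that the influence of a distant label decays exponentially. In even dimension, for every initialization with continuous positive penalty, the labels outside a wall can steer the prediction inside to an essentially arbitrary function. The same holds for the usual uniform initialization in every dimension $d\ge2$. Among regular symmetric i.i.d. weights, locality is possible exactly for the densities proportional to $\exp(-|t/\sigma|^q)$ with $q$ an even divisor of $d+3$. Only Gaussian weights qualify in all odd dimensions.

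## 1 Introduction

Jin and Montúfar (2023) describe the function that gradient descent selects when a wide two-layer ReLU network is trained to interpolate. For univariate data it minimizes $\int (g'')^2/\zeta\,dx$, where $\zeta$ is computed from the initialization. This energy is local. If the data fix $g$ near the two ends of an interval, then nothing outside the interval affects the prediction inside. Moreover, $\zeta$ can be prescribed freely, so the initialization tells the network where it may bend.

For multivariate data their objective involves the Radon transform, and $\zeta$ becomes a function on hyperplanes. A hyperplane crosses the whole input space, so there is no evident reason for locality to survive. It does survive in one case that they solve: for constant $\zeta$ and odd $d$ the objective is a Sobolev seminorm of integer order. This suggests a question.

> For which initializations is the prediction in a region determined by the training data that surround it?

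We answer this question for all continuous positive $\zeta$, without any invariance assumption. The answer cannot be read off from the function space, because all these initializations give equivalent norms. It depends on the parity of $d$ and on an algebraic condition on $\zeta$, and it separates the Gaussian from the uniform initialization.

Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 treats the limit of dense data. Sections 5 and 6 contain the mechanisms behind sufficiency and necessity of the algebraic condition. The remaining proofs are in the appendices.

## 2 Notation and Problem Setup

Throughout, $d\ge2$, $m=d+3$, $s=m/2$ and $\gamma=\frac12(2\pi)^{1-d}$. A *form* is a homogeneous polynomial.

The weight and bias of each hidden unit are drawn from a symmetric pair $(\mathcal W,\mathcal B)$ with finite second moments and $\mathcal W\neq0$ almost surely. Put $\mathcal V=\mathcal W/|\mathcal W|$ and $\mathcal C=-\mathcal B/|\mathcal W|$. For $(V,c)\in\mathbb S^{d-1}\times\mathbb R$, Jin and Montúfar define

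$$
\zeta(V,c)=p_{\mathcal V,\mathcal C}(V,c)\,\mathbb E\big(|\mathcal W|^2\mid \mathcal V=V,\mathcal C=c\big)=\int_0^\infty u^{m-1}p_{\mathcal W,\mathcal B}(uV,-uc)\,du, \tag{1}
$$

where the last expression applies if $(\mathcal W,\mathcal B)$ has a density. The *curvature penalty* is $\rho=1/\zeta$. It is even, meaning invariant under $(V,c)\mapsto(-V,-c)$.

All inputs lie in an open ball $\Omega\subset\mathbb R^d$. For $O\subset\mathbb R^d$, let $\Pi(O)=\{(V,V\cdot x):V\in\mathbb S^{d-1},\,x\in O\}$ be the set of hyperplanes that meet $O$. **We assume that $\zeta$ is continuous and positive on $\Pi(\overline\Omega)$.**

Let $\mathcal E$ be the space of even functions in $L^2(\Pi(\Omega))$, extended by zero, and put

$$
N\psi(x)=\int\psi(V,c)\,[V\cdot x-c]_+\,dV\,dc .
$$

Consider a finite set of inputs $X=\{x_j\}\subset\Omega$ that affinely spans $\mathbb R^d$, with labels $y_j$. The *trained function* is $g=N\psi+\ell$, where $(\psi,\ell)$ is the unique solution of

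$$
\min_{\psi\in\mathcal E,\ \ell\text{ affine}}\ \int\rho\,\psi^2\,dV\,dc\qquad\text{subject to}\qquad N\psi(x_j)+\ell(x_j)=y_j\ \text{ for all } j. \tag{2}
$$

This is the variational problem of Jin and Montúfar (2023, Section 7) after minimizing over the units that share a hyperplane. The odd part of $\psi$ and the hyperplanes that miss $\Omega$ contribute only affine functions on $\Omega$, so we have dropped them. They obtain (2) as the infinite-width limit of gradient descent from a zero initial function, either with skip connections or after a linear adjustment of the data. All our theorems are statements about (2).

**Walls.** Let $D$ and $U$ be nonempty open sets with $\overline D\subset U$ and $\overline U\subset\Omega$. We call $D$ the *hole*, $S=\overline U\setminus D$ the *wall*, and $E=\Omega\setminus\overline U$ the *exterior*. The fill distance of $X$ in the wall is $h(X)=\max_{x\in S}\operatorname{dist}(x,X)$.

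Fix finitely many labelled points in $E$, and add finite sets $X_k\subset S$ with zero labels and $h(X_k)\to0$. The trained functions converge uniformly to a limit that does not depend on the $X_k$ (Lemma 7). We call its restriction to $D$ a *leak*. Since (2) is linear in the labels, a leak is the change inside the hole caused by changing exterior labels, whatever the labels on the wall are.

The wall *screens* if every leak is zero. It is *transparent* if the leaks are uniformly dense in $C_0(D)$, the continuous functions on $\overline D$ that vanish on $\partial D$.

**The Radon transform.** Write $\mathcal Ru(V,c)=\int_{V\cdot x=c}u$ and $\mathcal R^*\phi(x)=\int\phi(V,V\cdot x)\,dV$, and let $\Lambda=(-\partial_c^2)^{1/2}$. We use three classical facts (Helgason, 1999, Chapter I).

- **(R1)** For $u\in C_c^\infty(\mathbb R^d)$, we have $u=\gamma\mathcal R^*\Lambda^{d-1}\mathcal Ru$. The Fourier transform of $\mathcal Ru(V,\cdot)$ at $\tau$ is $\hat u(\tau V)$.
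- **(R2)** The map $\sqrt\gamma\,\Lambda^{(d-1)/2}\mathcal R$ extends to a unitary map from $L^2(\mathbb R^d)$ onto the even functions in $L^2(\mathbb S^{d-1}\times\mathbb R)$.
- **(R3)** Let $\phi\in C_c^\infty(\mathbb S^{d-1}\times(-1,1))$ be even, and suppose that $\int\phi(V,c)c^k\,dc$ is a form of degree $k$ in $V$ for every $k\ge0$. Then $\phi=\mathcal Rv$ for a smooth $v$ with compact support in the open unit ball.

## 3 Main Results

### 3.1 General Initializations

We say that $\rho$ is *polynomial over* $O$ if there is a form $P$ of degree $m$ on $\mathbb R^{d+1}$ with

$$
\rho(V,c)=P(V,-c)\qquad\text{for all }(V,c)\in\Pi(O).
$$

Because $\rho$ is even and positive, this is possible only for odd $d$.

**Theorem 1 (Characterization of locality).** *A wall with hole $D$ screens if and only if $d$ is odd and $\rho$ is polynomial over $D$.*

The proof is in Appendix A. The criterion involves only the hole: if one wall around $D$ screens, however thick, then all do, however thin.

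In the polynomial case the Radon transform can be eliminated. For a function $g$ put $\tilde g(x,t)=t\,g(x/t)$, $t>0$. For $\alpha\in\mathbb N^{d+1}$ define

$$
L_\alpha g(x)=\partial^\alpha\tilde g(x,1),\qquad L_Pg(x)=P(\partial)\tilde g(x,1).
$$

These are differential operators in $x$ with polynomial coefficients.

**Theorem 2 (Local form of the implicit bias).** *Suppose that $\rho$ is polynomial over $\Omega$, and write $P(\theta)=\sum_{|\alpha|=|\beta|=s}A_{\alpha\beta}\theta^{\alpha+\beta}$.*

*(a) For $g=N\psi+\ell$ with $\psi\in\mathcal E$, the objective in (2) equals*

$$
\gamma\sum_{\alpha,\beta}A_{\alpha\beta}\int_{\mathbb R^d}L_\alpha g\;L_\beta g\,dx .
$$

*(b) Every trained function solves the elliptic equation $L_Pg=0$ in $\Omega\setminus X$.*

*(c) There are $C,c_0>0$, depending only on $d$, $\Omega$ and $P$, with the following property. Consider a wall of thickness $\delta=\operatorname{dist}(D,\mathbb R^d\setminus U)$. If $h(X)\le c_0\delta$ and all labels in $U$ vanish, then*

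$$
\sup_D|g|\le C\,e^{-c_0\delta/h(X)}\,\|g\|,
$$

*where $\|g\|^2$ is the optimal value of (2).*

See Appendix B for the proof. For standard Gaussian weights and biases, (1) gives $\rho\propto(|V|^2+c^2)^s$. In odd dimension the bias is therefore a multiple of

$$
\int_{\mathbb R^d}\big|\nabla_{x,t}^{\,s}\,\tilde g(x,1)\big|^2dx .
$$

At $d=1$ this expression is the known energy $\int(1+x^2)^2(g'')^2dx$.

In the next two cases locality fails as completely as it can.

**Theorem 3 (Transparent walls).** *A wall with hole $D$ is transparent in each of the following cases.*

*(a) The dimension $d$ is even.*

*(b) The dimension $d\ge2$ is arbitrary, $(\mathcal W,\mathcal B)$ is uniform on $[-a_w,a_w]^d\times[-a_b,a_b]$, and $\overline D\subset(-a_b/a_w,\,a_b/a_w)^d$.*

This is proved in Appendix A. For $d=1$, case (b) is precisely the setting in which Jin and Montúfar obtain natural cubic splines.

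The distinction is also visible for data without holes. Let $X_h=h\mathbb Z^d\cap\Omega$. For distinct $x,z\in X_h$, train on $X_h\setminus\{x\}$, and let $\iota_h(x,z)$ be the derivative of the prediction at $x$ with respect to the label at $z$. Let $I_h(\delta)$ be the maximum of $|\iota_h(x,z)|$ over pairs with $|x-z|\ge\delta$ and $\operatorname{dist}(x,\partial\Omega)\ge\delta$.

**Corollary 4 (Influence of a distant label).** *If $\rho$ is polynomial over $\Omega$, then for each $\delta>0$ there is $c_1>0$ with $I_h(\delta)=O(e^{-c_1/h})$ as $h\to0$. Otherwise there is $\delta>0$ with $\liminf_{h\to0}h^{-2d-3}I_h(\delta)>0$.*

The proof is in Appendix B.

### 3.2 Independent Weights

In practice the entries of $\mathcal W$ are sampled independently. The criterion of Theorem 1 then becomes a nonlinear integral equation for their density, which we solve.

**Theorem 5 (Local i.i.d. initializations).** *Let the entries of $\mathcal W$ be i.i.d. with density $f$, and let $\mathcal B$ be independent of $\mathcal W$ with density $p_{\mathcal B}$. Assume that both densities are even and bounded, are continuous and positive at $0$, and have finite moments of all orders. If some wall whose hole contains the origin screens, then $d$ is odd and, almost everywhere,*

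$$
f(t)\propto\exp(-|t/\sigma_w|^q)\qquad\text{for some }\sigma_w>0\text{ and some even divisor }q\text{ of }d+3 .
$$

*Conversely, for such $f$ and $p_{\mathcal B}(t)\propto\exp(-|t/\sigma_b|^q)$, every wall screens.*

Appendix E contains the proof. Uniform, truncated normal and Laplace weights are thus excluded in every dimension $d\ge2$. Since $\gcd(d+3,d+5)=2$ for odd $d$, only Gaussian weights qualify in two consecutive odd dimensions.

### 3.3 Discussion of the Main Results

**Interpretation.** With one input, the initialization can change the stiffness of the model in one place and leave it unchanged elsewhere. With several inputs this is incompatible with locality. The penalties that are local on $\Omega$ form an open cone in a space of dimension $\binom{2d+3}{d}$, and each is determined by its values on the hyperplanes through an arbitrarily small ball. Every form that is positive on $\Pi(\overline\Omega)$ occurs: take $|\mathcal W|=1$ and give $(\mathcal V,\mathcal C)$ a density proportional to $1/P(V,-c)$ on that set.

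The results also distinguish two initializations that are often treated as interchangeable. Suppose that $d=3$ and the data are dense except in a small hole at the origin. Under Gaussian initialization, corrupting distant labels has an exponentially small effect in the hole. Under uniform initialization, finitely many distant labels can approximately plant any continuous bump there, however densely the surroundings are sampled. We do not bound the size of the labels needed for this.

**Strategy of the proof.** If a wall screens, then for each bump function in the hole, $\rho$ times its optimal coefficient $\psi$ is a limit of combinations of ReLU features of points in $\overline U$. Such combinations have polynomial moments in $c$. In even dimension their bounded support already gives a contradiction. In odd dimension, shrinking the bump shows that $\rho$ is polynomial on the hyperplanes through each point, and these polynomials fit together. Conversely, homogenization turns multiplication by a polynomial in $(V,-c)$ into a differential operator. For Theorem 5 we study the poles of the Taylor coefficients of $1/P$ through their Mellin transforms.

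**Related works.** Local descriptions of the bias for $d=1$ are due to Williams et al. (2019), Heiss et al. (2019) and Jin and Montúfar (2023). The Radon description builds on Ongie et al. (2020), and Heiss et al. (2023) give another multivariate formulation. Constant $\zeta$ leads to polyharmonic splines (Jin and Montúfar, 2023; Bach, 2023). The function space is the Sobolev space $H^s(\Omega)$ (Bach, 2023; He and Tian, 2026), but an equivalence of norms carries no information about locality. Homogenization is a standard device (Bach, 2017). In the rotation invariant case, Theorem 2(b) corresponds to classical inversion formulas on the sphere (see Goodey and Weil, 1992).

Screening is a Markov property of the associated Gaussian field. Its relation to locality of the reproducing kernel norm, which we use in Lemma 8(a), goes back to Pitt (1971) and Molchan (1971). So does the role of polynomial reciprocal spectral densities for stationary fields. The parity effect is known for Lévy's Brownian motion (McKean, 1963; see Molchan, 1975, for constant curvature). Those classifications rely on a transitive symmetry group, which a general $\zeta$ does not have.

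For constant $\zeta$ on infinite grids, exponential and algebraic decay of influence were studied by Madych and Nelson (1990) and Buhmann (1990). The iteration in Theorem 2(c) is Matveev's argument, as used by Hangelbroek et al. (2010). Theorem 3 is an analogue of the approximation theorem of Dipierro et al. (2017) for the fractional Laplacian, and we use the duality argument of Ghosh et al. (2020). The last step of Theorem 5 follows Kotlarski (1967), who recovers a law from a *given* joint law of ratios. Here that joint law is unknown and has to be found first. To our knowledge, the classifications in Theorems 1 and 5 are new, as are Theorems 2 and 3 outside the invariant cases.

## 4 Function Space and the Dense Wall Limit

Let $\mathcal H$ be the space of functions on $\Omega$ of the form $g=N\psi+\ell$ with $\psi\in\mathcal E$ and $\ell$ affine. We say that $\psi$ *represents* $g$. Let $\psi^g$ be the representative of least cost, and put

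$$
\langle g,g'\rangle=\int\rho\,\psi^g\psi^{g'},\qquad\|g\|^2=\langle g,g\rangle .
$$

The function $\psi^g$ is $\rho$-orthogonal to all representatives of $0$. Hence one of the two factors in the integral may be replaced by any other representative. The trained function minimizes $\|g\|$ among interpolants, so it is orthogonal to every element of $\mathcal H$ that vanishes on $X$.

**Lemma 6 (Test functions).** *For $u\in C_c^\infty(\mathbb R^d)$ let $\psi_u=-\gamma\Lambda^{d+1}\mathcal Ru$. The restriction of $\psi_u$ to $\Pi(\Omega)$ represents $u|_\Omega$, and $\|u\|^2\le C\int|\xi|^m|\hat u|^2d\xi$.*

*If $d$ is odd and $u\in H^s(\mathbb R^d)$ has compact support in $\Omega$, then $\psi_u=(-1)^s\gamma\,\partial_c^{d+1}\mathcal Ru$ lies in $\mathcal E$, is supported in $\Pi(\operatorname{supp}u)$, and satisfies $N\psi_u=u$ on $\mathbb R^d$.*

**Lemma 7 (Dense wall limit).** *The space $\mathcal H_0=\{g\in\mathcal H:g|_S=0\}$ is a Hilbert space on which $\sup_\Omega|g|\le C\|g\|$. Let $K$ be its reproducing kernel. In the definition of a leak, the trained functions converge uniformly on $\Omega$ to the interpolant of least norm in $\mathcal H_0$. The leaks are therefore exactly the restrictions to $D$ of linear combinations of the functions $K(\cdot,z)$, $z\in E$.*

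Call $u\in\mathcal H$ *sealed* if it vanishes outside $D$ and is orthogonal to every $g\in\mathcal H$ that vanishes on $\overline U$.

**Lemma 8 (Duality).** *(a) If the wall screens, then every $u\in C_c^\infty(D)$ is sealed. (b) If $0$ is the only sealed function, then the wall is transparent.*

The three lemmas are proved in Appendix C.

## 5 Polynomial Penalties and Differential Operators

In this section $d$ is odd and $\theta=(V,-c)$. If $g=N\psi$, then

$$
\tilde g(x,t)=\int\psi(V,c)\,[\theta\cdot(x,t)]_+\,dV\,dc .
$$

For $|\alpha|\ge2$, applying $\partial^\alpha$ to the ReLU gives $\theta^\alpha\delta^{(|\alpha|-2)}(V\cdot x-ct)$. Setting $t=1$ and integrating in $c$ yields

$$
L_\alpha N\psi=\mathcal R^*\partial_c^{|\alpha|-2}(\theta^\alpha\psi). \tag{3}
$$

This holds for smooth compactly supported $\psi$, and by continuity it holds in the sense of distributions for all $\psi\in\mathcal E$. Also, $L_\alpha$ annihilates affine functions.

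Now let $|\alpha|=s$. Then $\theta^\alpha\psi$ has parity $(-1)^s$ under $(V,c)\mapsto(-V,-c)$, and $s-2=(d-1)/2$. The operators $\partial_c^{s-2}$ and $\Lambda^{s-2}$ differ by a unimodular Fourier multiplier of parity $(-1)^s$. By (R2), $\sqrt\gamma\,\mathcal R^*\partial_c^{s-2}$ is therefore an isometry on the functions of parity $(-1)^s$. For $|\alpha|=|\beta|=s$ and $\psi,\psi'\in\mathcal E$ we obtain

$$
\int\theta^{\alpha+\beta}\psi\psi'\,dV\,dc=\gamma\int_{\mathbb R^d}L_\alpha N\psi\;L_\beta N\psi'\,dx. \tag{4}
$$

The multi-indices without $t$-derivatives show that $\mathcal H\subset H^s(\Omega)$, with the seminorm bound

$$
|g|_{H^s(\Omega)}\le C\|g\|. \tag{5}
$$

Finally, let $u\in H^s$ have compact support in $\Omega$, and suppose that $\rho=\sum A_{\alpha\beta}\theta^{\alpha+\beta}$ on $\Pi(\operatorname{supp}u)$. Lemma 6 and (4) give

$$
\langle u,g\rangle=\int\rho\,\psi_u\psi^g=\gamma\sum_{\alpha,\beta}A_{\alpha\beta}\int_\Omega L_\alpha u\;L_\beta g\,dx\qquad(g\in\mathcal H). \tag{6}
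$$

## 6 Moment Conditions

The main technical step toward necessity is the following description of sealed functions.

**Proposition 9 (Sealed functions).** *Let $u$ be sealed. If $d$ is even, then $u=0$. If $d$ is odd, then for every $k\ge0$ and $x_0\in\mathbb R^d$ the function*

$$
V\mapsto\int\rho(V,c)\,\psi_u(V,c)\,(c-V\cdot x_0)^k\,dc
$$

*agrees almost everywhere with a form of degree $k+2$.*

This gives information about the hyperplanes through one point at a time. The next lemma, a variant of the standard fact that separately polynomial functions are polynomial, combines that information. It is false for $d=1$.

**Lemma 10 (Gluing).** *Suppose that for each $x\in D$ the function $V\mapsto\rho(V,V\cdot x)$ is a form of degree $m$. Then $\rho$ is polynomial over $D$.*

Both statements are proved in Appendix D.

## 7 Conclusion

The local spline picture of univariate regression extends to several inputs only in odd dimension, and only for a finite-dimensional family of curvature penalties. The family contains the Gaussian initialization and excludes the uniform one. Within it, the bias is a differential energy and distant labels have exponentially small influence. Outside it, no thickness or density of surrounding data removes their influence on a hole over which the penalty is not polynomial.

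Our analysis concerns the kernel regime with a free affine term. We have not classified the transparent walls for general non-polynomial penalties in odd dimension. It would also be useful to know how large the exterior labels must be in order to produce a given leak.

## Appendix

- Appendix A proves Theorems 1 and 3.
- Appendix B proves Theorem 2 and Corollary 4.
- Appendices C and D prove the statements of Sections 4 and 6.
- Appendix E proves Theorem 5.

## A Proof of Theorem 1 and Theorem 3

**Proof of Theorem 1.** Suppose that $\rho$ is polynomial over $D$, hence over $\overline D$ by continuity. Let $g\in\mathcal H_0$ be the least-norm interpolant of exterior data, and put $u=g\mathbf 1_D$. Since $g$ vanishes on the wall, $u=\eta g$ for any $\eta\in C_c^\infty(U)$ equal to $1$ on $\overline D$. Thus $u\in\mathcal H_0$ by (5) and Lemma 6. Minimality gives $\langle u,g\rangle=0$. As $g-u$ vanishes on $U$, (6) gives $\langle u,g-u\rangle=0$. Hence $u=0$, and the wall screens.

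For the converse, by Lemma 8(a) it suffices to prove:

$$
\text{if every }u\in C_c^\infty(D)\text{ is sealed, then }\rho\text{ is polynomial over }D. \tag{7}
$$

By Proposition 9, $d$ is odd. Fix $x_0\in D$ and a radial $u_1\in C_c^\infty(\mathbb R^d)$ with integral $1$. Then $\mathcal Ru_1(V,t)=\varphi(t)$ with $\int\varphi=1$. For small $\varepsilon$, apply Proposition 9 with $k=d+1$ to $u=\varepsilon^{-d}u_1((\cdot-x_0)/\varepsilon)$. After the substitution $c=V\cdot x_0+\varepsilon t$, it says that

$$
V\mapsto\int\rho(V,V\cdot x_0+\varepsilon t)\,\varphi^{(d+1)}(t)\,t^{d+1}\,dt
$$

is a form of degree $m$. As $\varepsilon\to0$ this function converges uniformly to $(d+1)!\,\rho(V,V\cdot x_0)$. The forms of degree $m$ make up a finite-dimensional space, so the limit is one of them. Lemma 10 completes the proof. ∎

**Proof of Theorem 3.** By Lemma 8(b) we must show that every sealed $u$ is zero. For even $d$ this is Proposition 9. It remains to treat (b) for odd $d$. Formula (1) gives

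$$
\rho(V,c)=C\max\big(|V|_\infty/a_w,\ |c|/a_b\big)^m .
$$

If $V$ is near the coordinate vector $e_i$ and $(V,c)\in\Pi(\overline D)$, the maximum equals $V_i/a_w$. Let $u_k(V)=\int u(x)(V\cdot x)^kdx$, which is a form of degree $k$. For almost every $V$ near $e_i$, integration by parts gives

$$
\int\rho\,\psi_u\,c^{k+d+1}\,dc=C_k\,V_i^m\,u_k(V),
$$

with $C_k\neq0$ independent of $i$. By Proposition 9 the left side is a single form of degree $k+m$ on the whole sphere. Hence $V_1^mu_k=V_2^mu_k$ identically, so $u_k=0$. All moments of the compactly supported function $u$ vanish, and therefore $u=0$. ∎

## B Proof of Theorem 2 and Corollary 4

**Proof of Theorem 2.** Part (a) follows from (4).

(b) The optimality conditions for (2) give multipliers with $\sum\lambda_j=0$, $\sum\lambda_jx_j=0$ and

$$
P(\theta)\psi=\sum_j\lambda_j[V\cdot x_j-c]_+ .
$$

The right side is even and vanishes off $\Pi(\Omega)$, so the identity holds almost everywhere on $\mathbb S^{d-1}\times\mathbb R$. By (3) and (R1),

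$$
L_Pg=\mathcal R^*\partial_c^{d+1}(P\psi)=\sum_j\lambda_j\mathcal R^*\partial_c^{d-1}\mathcal R\delta_{x_j}=(-1)^s\gamma^{-1}\sum_j\lambda_j\delta_{x_j}.
$$

At $t=1$, the operator $\partial_t$ acts as $-x\cdot\nabla$ up to terms of lower order. The principal symbol of $L_P$ is thus $\pm P(\xi,-x\cdot\xi)$, which is nonzero for $x\in\Omega$ and $\xi\ne0$.

(c) We use a standard estimate for functions with many zeros. There is $\kappa\in(0,1/2)$, depending only on $d$, such that the following holds. If $B=B(x,r)$, $g\in H^s(B)$, and every point of $B(x,r/2)$ is within $\kappa r$ of a zero of $g$, then

$$
|g|_{H^j(B)}\le Cr^{s-j}|g|_{H^s(B)}\qquad(0\le j\le s). \tag{8}
$$

Indeed, scale to $r=1$ and choose a polynomial $p$ of degree less than $s$ with $\|g-p\|_{H^s}\le C|g|_{H^s}$. Since $s>d/2$, we have $|p|\le C|g|_{H^s}$ at the zeros of $g$. Equivalence of norms on polynomials gives $\sup_B|p|\le C|g|_{H^s}+C\kappa\sup_B|p|$. For small $\kappa$, (8) follows.

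Put $r=h(X)/\kappa$, $D_t=\{x:\operatorname{dist}(x,D)<t\}$ and $e(t)=|g|^2_{H^s(D_t)}$. We may assume $4r\le\delta$. For $2r\le t\le\delta-2r$, choose $\eta\in C_c^\infty(D_{t+r})$ with $\eta=1$ on $D_t$ and $|\nabla^j\eta|\le Cr^{-j}$ for $j\le s$.

The function $\eta g$ lies in $\mathcal H$ and vanishes on $X$, so $\langle\eta g,g\rangle=0$. Hence $\|\eta g\|^2=\langle\eta g,(\eta-1)g\rangle$. By (6), the right side is an integral over the shell $D_{t+r}\setminus D_t$. Cover this shell, with bounded overlap, by balls of radius $r$ centered in it. These balls lie in $D_{t+2r}\setminus D_{t-r}\subset S$, so (8) applies to each. With (5) and the Leibniz rule we get

$$
e(t)\le C\|\eta g\|^2\le C'\big(e(t+2r)-e(t-r)\big). \tag{9}
$$

Thus $e(t-r)\le\frac{C'}{C'+1}e(t+2r)$. Iterating in steps of $3r$ gives

$$
e(4r)\le\Big(\frac{C'}{C'+1}\Big)^{\lfloor(\delta-4r)/(3r)\rfloor}e(\delta),\qquad e(\delta)\le C\|g\|^2 .
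$$

Finally take $t=2r$. The Poincaré and Sobolev inequalities for the compactly supported function $\eta g$, together with (5) and (9), give $\sup_D|g|^2\le C\|\eta g\|^2\le Ce(4r)$. ∎

**Proof of Corollary 4.** Let $g_z$ be trained on $X_h$ with label $1$ at $z$ and $0$ elsewhere. Comparison with a bump of radius $h$ and Lemma 6 give $\|g_z\|^2\le Ch^{d-m}=Ch^{-3}$. If $x$ is removed from the data, the trained function becomes $g_z+tg_x$, with $t$ chosen to minimize the norm. Its value at $x$ is $t$, so

$$
\iota_h(x,z)=-\langle g_x,g_z\rangle/\|g_x\|^2. \tag{10}
$$

In the polynomial case, apply Theorem 2(c) to $g_z+tg_x$ with $D=B(x,\delta/4)$ and $U=B(x,\delta/2)$. Its norm is $O(h^{-3/2})$, and this factor is absorbed by the exponential.

Suppose now that $\rho$ is not polynomial over $\Omega$. Then it is not polynomial over some smaller concentric ball $D$, because the forms belonging to nested balls would coincide. Choose any wall around $D$. By (7), there are $u\in C_c^\infty(D)$ and $v\in\mathcal H$ vanishing on $\overline U$ with $\langle u,v\rangle\ne0$.

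Let $u_h$ and $v_h$ be trained on the values of $u$ and $v$ on $X_h$. We have $\|u_h\|\le\|u\|$, and the compactness property in Appendix C gives $\psi^{u_h}\rightharpoonup\psi^u$. Hence $\|u_h-u\|\to0$, and likewise $\|v_h-v\|\to0$. Therefore

$$
\sum_{x\in X_h\cap D}\ \sum_{z\in X_h\cap E}u(x)v(z)\langle g_x,g_z\rangle\ \longrightarrow\ \langle u,v\rangle\neq0 .
$$

The sum has $O(h^{-2d})$ terms, and $u$ and $v$ are bounded. For small $h$, some pair thus has $|\langle g_x,g_z\rangle|\ge h^{2d}/C$. Now use (10), with $\delta$ the thickness of the wall. ∎

## C Proofs of the Results in Section 4

**Proof of Lemma 6.** Let $\phi=\gamma\Lambda^{d-1}\mathcal Ru$, so that $u=\mathcal R^*\phi$ and $\psi_u=\partial_c^2\phi$. Fix $V$ and let $J_V=\{c:(V,c)\in\Pi(\Omega)\}$. By Taylor's formula, for $t\in J_V$ the function $\phi(V,t)$ differs from $\int_{J_V}\psi_u(V,c)[t-c]_+dc$ by an affine function of $t$. Setting $t=V\cdot x$ and integrating over $V$ gives the representation. The bound follows from (R1) and Plancherel's theorem in polar coordinates.

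For odd $d$, $\Lambda^{d-1}$ is a differential operator. Then $\phi$ is supported in $\Pi(\operatorname{supp}u)$, and Taylor's formula holds for all $t$ without an affine term. Mollification extends the statement to $H^s$. ∎

**A compactness property.** Suppose that $\|g_k\|$ is bounded, and that the $g_k$ are uniformly bounded on finite sets that become dense in a fixed ball in $\Omega$. Then a subsequence converges uniformly on $\Omega$ to some $g\in\mathcal H$, with $\psi^{g_k}\rightharpoonup\psi^g$.

To see this, pass to a subsequence along which $\psi^{g_k}$ converges weakly. The functions $N\psi^{g_k}$ converge pointwise and are uniformly Lipschitz, so they converge uniformly. The affine parts are bounded at points converging to the vertices of a nondegenerate simplex, so they converge along a further subsequence. The weak limit is still orthogonal to the representatives of $0$, and hence equals $\psi^g$.

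**Proof of Lemma 7.** If $g=N\psi^g+\ell$ vanishes on $S$, then $\ell=-N\psi^g$ on a ball contained in $S$. Thus $\sup_\Omega|g|\le C\|g\|$, and completeness follows from that of $\mathcal E$.

Since $C_c^\infty(E)\subset\mathcal H_0$, the exterior data have a least-norm interpolant $g_\infty\in\mathcal H_0$. The trained functions satisfy $\|g_k\|\le\|g_\infty\|$. By the compactness property, every subsequence has a uniform limit point in $\mathcal H$. This limit point vanishes on $S$, interpolates the exterior data, and has norm at most $\|g_\infty\|$. So it equals $g_\infty$. The last claim is the representer theorem in $\mathcal H_0$. ∎

**Proof of Lemma 8.** Let $\mathcal H_D$ and $\mathcal H_E$ be the closed spans of the $K(\cdot,x)$ for $x\in D$ and $x\in E$, respectively.

(a) If the wall screens, these spaces are orthogonal. A function in $\mathcal H_0$ orthogonal to both vanishes on $D\cup S\cup E=\Omega$. So $\mathcal H_0=\mathcal H_D\oplus\mathcal H_E$. Any $u\in C_c^\infty(D)$ is orthogonal to $\mathcal H_E$ and hence lies in $\mathcal H_D$. Any $g$ vanishing on $\overline U$ is orthogonal to $\mathcal H_D$. Thus $u$ is sealed.

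(b) Suppose that the leaks are not dense in $C_0(D)$. Then some nonzero finite signed measure $\nu$ on $D$ annihilates them. Let $u\in\mathcal H_0$ satisfy $\langle u,g\rangle=\int g\,d\nu$ for all $g\in\mathcal H_0$. For $z\in E$ we have $u(z)=\int K(\cdot,z)\,d\nu=0$, and $u$ is orthogonal to all functions vanishing on $\overline U$. So $u$ is sealed. It is nonzero because $C_c^\infty(D)\subset\mathcal H_0$. ∎

## D Proofs of the Results in Section 6

**Proof of Proposition 9.** The statement is invariant under translation and scaling, so let $\Omega$ be the unit ball. By the binomial formula it suffices to treat $x_0=0$. Choose $r<1$ with $\overline U\subset B(0,r)$, and extend $u$ by zero.

*Step 1: the optimal coefficient.* Let $\mathcal F\subset\mathcal E$ be the space of finite sums

$$
\sum_j\lambda_j[V\cdot x_j-c]_+,\qquad x_j\in\overline U,\quad\sum_j\lambda_j=0,\quad\sum_j\lambda_jx_j=0 .
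$$

Suppose that $\psi\in\mathcal E$ is orthogonal to $\mathcal F$ in unweighted $L^2$. Then $N\psi$ agrees on $\overline U$ with an affine function $\ell$. As $u$ is sealed, $\int\rho\psi^u\psi=\langle u,N\psi-\ell\rangle=0$. Hence $\rho\psi^u$ lies in the $L^2$ closure of $\mathcal F$.

An element of $\mathcal F$ vanishes for $|c|>r$, and its $k$th moment in $c$ is

$$
\frac{1}{(k+1)(k+2)}\sum_j\lambda_j(V\cdot x_j)^{k+2}.
$$

Passing to the closure, $\psi^u$ vanishes for $|c|>r$, and $\int\rho\psi^uc^kdc$ is a form of degree $k+2$. It remains to identify $\psi^u$. This needs an argument, because representatives on $\Omega$ are not unique.

*Step 2: spherical harmonics.* For $v\in C_c^\infty(\Omega)$, we compute $\int u\,\Delta v$ once from $u=N\psi^u+\ell$ and once from (R1). This gives

$$
\int\psi^u\,\mathcal Rv=-\gamma\int\mathcal Ru\;\Lambda^{d+1}\mathcal Rv. \tag{11}
$$

Let $Y$ be a spherical harmonic of degree $l$, and put

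$$
a(c)=\int\psi^u(V,c)Y(V)\,dV,\qquad b(c)=\int\mathcal Ru(V,c)Y(V)\,dV .
$$

Both functions have parity $(-1)^l$ and are supported in $[-r,r]$. Let $\varphi\in C_c^\infty(-1,1)$ have parity $(-1)^l$ and vanishing moments of order less than $l$. The $k$th moment of $Y(V)\varphi(c)$ is zero unless $k-l$ is even and nonnegative, in which case it is a multiple of the form $Y(V)|V|^{k-l}$. By (R3), $Y\varphi=\mathcal Rv$ for some $v\in C_c^\infty(\Omega)$.

By (11), the distribution $F=a+\gamma\Lambda^{d+1}b$ annihilates every such $\varphi$. It also annihilates all test functions of the opposite parity. So it annihilates the $l$th derivative of every test function on $(-1,1)$, and it is a polynomial on that interval.

*Step 3: parity of the dimension.* For $c>r$ we have

$$
F(c)=C_d\int b(t)\,(c-t)^{-d-2}\,dt. \tag{12}
$$

For odd $d$, $\Lambda^{d+1}$ is a differential operator and $C_d=0$. For even $d$, it is $\pm\partial_c^{d+1}$ composed with the Hilbert transform, and $C_d\ne0$. The right side of (12) is analytic on $(r,\infty)$, tends to zero at infinity, and equals a polynomial on $(r,1)$. That polynomial must be zero. Thus $F=0$ on $(-1,1)$ and on $(r,\infty)$.

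For even $d$, expanding (12) in powers of $1/c$ shows that all moments of $b$ vanish. So $b=0$ for every $Y$, which gives $\mathcal Ru=0$ and $u=0$. For odd $d$, we have $a=-\gamma\Lambda^{d+1}b$ for every $Y$. Hence $\psi^u=\psi_u$, and Step 1 gives the claim. ∎

**Proof of Lemma 10.** For $x\in D$ let $\ell_x(w,b)=w\cdot x+b$ and $H_x=\ker\ell_x\subset\mathbb R^{d+1}$. On the union of the $H_x$ define

$$
F(w,b)=|w|^m\rho\big(w/|w|,\,-b/|w|\big),\qquad F(0)=0 .
$$

By assumption $F$ is a form of degree $m$ on each $H_x$. If $x,x',x''$ are not collinear, then $H_x\cap H_{x'}$ and $H_x\cap H_{x''}$ are distinct hyperplanes of $H_x$.

Choose $x_0,\dots,x_m\in D$ with no three collinear. We construct forms $P_k$ of degree $m$ that agree with $F$ on $H_{x_0},\dots,H_{x_k}$, starting from $P_{-1}=0$. On $H_{x_k}$, the form $F-P_{k-1}$ vanishes on $k$ distinct hyperplanes. It therefore equals $Q_k\prod_{i<k}\ell_{x_i}$ there, for some form $Q_k$ of degree $m-k$ on $\mathbb R^{d+1}$. Put $P_k=P_{k-1}+Q_k\prod_{i<k}\ell_{x_i}$.

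Now let $x\in D$ lie on no line through two of the $x_i$. On $H_x$, the form $F-P_m$ has degree $m$ and vanishes on $m+1$ distinct hyperplanes, so it is zero. Such $x$ are dense in $D$, and $\rho$ is continuous. ∎

## E Proof of Theorem 5

Under the assumptions, (1) defines a positive continuous function. Continuity follows by substituting $t=u|V_i|$ for some $V_i\ne0$ and applying dominated convergence in measure. For the converse statement, (1) gives

$$
\rho(V,c)\propto\Big(\sum_i(V_i/\sigma_w)^q+(c/\sigma_b)^q\Big)^{m/q},
$$

and Theorem 1 applies.

Now assume that a wall with $0\in D$ screens. Multiply $f$ by a constant so that $f(0)=1$. By Theorem 1 and (1) with $c=0$, the dimension is odd and there is a positive definite form $Q$ of degree $m$ with

$$
\int_0^\infty u^{m-1}f(uw_1)\cdots f(uw_d)\,du=\frac1{Q(w)}\qquad(w\ne0). \tag{13}
$$

The form $Q$ is symmetric and even in each variable. Arguments of $Q$ that we omit are zero. Let $M(\sigma)=\int_0^\infty u^{\sigma-1}f(u)\,du$, which is holomorphic for $\operatorname{Re}\sigma>0$.

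### E.1 Power Series Expansion of the Density

In $L^2((0,\infty),u^{m-1}f(u)du)$, consider the vectors $\phi_0(x)=f(x\,\cdot)$. For small $x,y>0$, (13) gives

$$
\langle\phi_0(x),\phi_0(y)\rangle=\frac1{Q(1,x,y)}=\sum_{i,j}c_{ij}x^iy^j .
$$

Suppose that $\langle\phi_n(x),\phi_n(y)\rangle=\sum c_{i+n,j+n}x^iy^j$. Then $\phi_n(x)$ is Cauchy as $x\downarrow0$, with some limit $e_n$, and $\phi_{n+1}(x)=(\phi_n(x)-e_n)/x$ satisfies the same identity with $n+1$. Moreover $\|x^n\phi_n(x)\|^2=\sum_{i,j\ge n}c_{ij}x^{i+j}\to0$. Hence $\phi_0(x)=\sum e_nx^n$ for small $x>0$.

Choose $u_0$ with $f\ge1/2$ on $(0,u_0)$, and pair this series with $\mathbf 1_{(0,u_0)}/f$. We find that $x^{-m}\int_0^{xu_0}u^{m-1}f(u)\,du$ is a convergent power series. After differentiating and changing $f$ on a null set, we have $f(t)=\sum a_jt^j$ for small $t\ge0$, with $a_0=1$.

Since $f$ is bounded, its Taylor remainder of order $n$ is at most $C_nt^n$ for all $t\ge0$. We may therefore compute Taylor coefficients under the integral in (13). In particular,

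$$
c_{ij}=a_ia_jM(m+i+j). \tag{14}
$$

Put $Q_1(x,t)=Q(1,x,t)$. If $d\ge5$, also put $Q_2(x,t)=Q(1,x,t,t)$. The index $\nu$ ranges over the available values. Write $f^\nu=\sum a_j^{(\nu)}t^j$. For $x\ge0$, as power series in $t$,

$$
\frac1{Q_\nu(x,t)}=\sum_ja_j^{(\nu)}T_j(x)\,t^j,\qquad T_j(x)=\int_0^\infty u^{m+j-1}f(u)f(ux)\,du. \tag{15}
$$

Let $J$ be the set of $j$ for which some $a_j^{(\nu)}$ is nonzero. It is infinite, because $1/Q_1(0,t)$ is not a polynomial. For $j\in J$, (15) shows that $T_j$ is a rational function vanishing at infinity. Its poles are among the roots of $Q(1,x)$, none of which is real. Also $T_0=1/Q(1,x)$.

### E.2 Orders of the Poles

For $0<\operatorname{Re}\sigma<1$, the Mellin transform of $T_j$ is $M(\sigma)M(m+j-\sigma)$. For nonreal $\tau$ and $k\ge1$, with the principal branch,

$$
\int_0^\infty\frac{x^{\sigma-1}\,dx}{(1+x/\tau)^k}=\frac{\pi\,\tau^\sigma}{\sin\pi\sigma}\cdot\frac{(1-\sigma)(2-\sigma)\cdots(k-1-\sigma)}{(k-1)!}. \tag{16}
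$$

By partial fractions, for $j\in J$ the function

$$
F_j(\sigma)=\pi^{-1}\sin(\pi\sigma)\,M(\sigma)M(m+j-\sigma)
$$

is a nonzero exponential polynomial, that is, a finite sum of polynomials times exponentials. Its exponents are among the numbers $\log\tau$ with $Q(1,-\tau)=0$.

Order $\mathbb C$ lexicographically. The *leading term* of an exponential polynomial is the term $C(-\sigma)^ne^{\lambda\sigma}$ with $\lambda$ largest and, for this $\lambda$, with $n$ largest. Leading terms multiply, so they are also defined for quotients of exponential polynomials.

For $j\in\mathbb Z$ let $R_j(\sigma)=M(m+j-\sigma)/M(m-\sigma)$, which is meromorphic in a left half-plane. We have

$$
R_{j+k}(\sigma)=R_j(\sigma)R_k(\sigma-j).
$$

Hence the $j$ for which $R_j$ is a quotient of exponential polynomials form a subgroup $G\subset\mathbb Z$. It contains $J$, since $R_j=F_j/F_0$ there. The leading exponent of $R_j$ is additive in $j\in G$ and takes finitely many values on the infinite set $J$, so it is zero. The leading degree is then additive and the leading coefficient multiplicative. Thus there are $\kappa\in\mathbb C\setminus\{0\}$ and $\omega\in\mathbb Q$ such that, for $j\in G$, the leading term of $R_j$ is $\kappa^j(-\sigma)^{\omega j}$, with $\omega j\in\mathbb Z$.

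Let $-\tau$ be the root of $Q(1,x)$ with $\log\tau$ largest, let $r$ be its multiplicity, and put $v=1+x/\tau$. Write $T_0\sim C_0v^{-r}$ as $v\to0$. Comparing leading terms in $F_j=R_jF_0$ and using (16), we see that each $T_j$ with $j\in J$ has a pole at $v=0$, with

$$
T_j\sim C_0\,\kappa^j\,\frac{(r+\omega j-1)!}{(r-1)!}\,v^{-r-\omega j}. \tag{17}
$$

In particular $r+\omega j\ge1$ for infinitely many $j$, so $\omega\ge0$.

### E.3 Identification of the Series

Identity (15) extends to complex $x$ by rationality. Substitute $t=v^\omega\eta$ and let $v\downarrow0$. By (17), coefficientwise in $\eta$,

$$
\frac{v^r}{C_0\,Q_\nu(x,v^\omega\eta)}\ \longrightarrow\ \sum_{j\in J}a_j^{(\nu)}\kappa^j\,\frac{(r+\omega j-1)!}{(r-1)!}\,\eta^j .
$$

The limit has constant term $1$, so the reciprocals $C_0v^{-r}Q_\nu(x,v^\omega\eta)$ also converge coefficientwise. Their coefficient of $\eta^j$ is $v^{\omega j-r}$ times a polynomial in $v$. For $\nu=1$ and $j=m$ this polynomial is a nonzero constant, which forces $\omega>0$. The limiting coefficient vanishes if $\omega j>r$. It also vanishes if $j\notin G$, since $G$ is a group containing $J$.

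Consequently there are monic polynomials $\chi_\nu$ of degree $r$ such that, as formal series in $1/p$,

$$
\sum_{j\in J}a_j^{(\nu)}\kappa^j\,(r+\omega j-1)!\;p^{-r-\omega j}=\frac{(r-1)!}{\chi_\nu(p)}. \tag{18}
$$

Let $\Phi(z)=\sum_{j\in J}a_j\kappa^jz^{\omega j}$ and $H_\nu=z^{r-1}\Phi^\nu$. The left side of (18) is the termwise Laplace transform of $H_\nu$. So $H_\nu$ is an exponential polynomial. Its exponents are the roots of $\chi_\nu$, and a root of multiplicity $k$ carries a polynomial of degree exactly $k-1$.

We claim that either $\chi_1$ has only one distinct root, or $d=3$ and $Q\propto|w|^6$.

*The case $d\ge5$.* Here $H_1^2=z^{r-1}H_2$. Suppose that $\chi_1$ has at least two distinct roots. Then its largest or its smallest root, call it $\xi$, has multiplicity $k\le r/2$. The coefficient of $e^{2\xi z}$ in $H_1^2$ is a nonzero polynomial of degree $2k-2\le r-2$. It cannot be divisible by $z^{r-1}$, a contradiction.

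*The case $d=3$.* By symmetry, up to a positive factor,

$$
Q(w)=|w|^6+\alpha\sum_{i\ne j}w_i^4w_j^2+\beta\,w_1^2w_2^2w_3^2 .
$$

Then $Q(1,x)=(1+x^2)\big((1+x^2)^2+\alpha x^2\big)$, and $\alpha>-4$ by positivity. If $\alpha\ne0$, all its roots are simple, so $r=1$ and the claim holds.

It remains to exclude $\alpha=0$, $\beta\ne0$. In this case $r=3$, and by (15)

$$
a_2T_2\propto\frac{3(1+x^2)^2+\beta x^2}{(1+x^2)^6}.
$$

The pole has order $6$, so $\omega=3/2$. Only $j=0$ and $j=2$ contribute to $\chi_1$, which therefore has the form $p^3+\text{const}$. By (18), $a_{2k}=2\mu^k/(3k+2)!$ for some $\mu\ne0$. Now (14) and the Taylor expansion of $1/Q(1,x,y)$ give

$$
\frac{12-\beta}{6}=\frac{c_{22}}{c_{04}}=\frac{a_2^2}{a_4}=\frac{28}5,\qquad
\frac{30-6\beta}{10}=\frac{c_{24}}{c_{06}}=\frac{a_2a_4}{a_6}=\frac{33}2 .
$$

The first equation says $\beta=-108/5$ and the second says $\beta=-45/2$. This contradiction proves the claim.

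Suppose that $\chi_1=(p-\xi)^r$. Then $\Phi(z)=e^{\xi z}$. The series $\Phi$ is not constant, because $Q_1$ depends on $t$. So $\xi\ne0$, the number $q=1/\omega$ is an integer, and $f(t)=\exp(a_qt^q)$ for small $t\ge0$.

By (14), $1/Q(1,x,y)$ is then a power series in $x^q+y^q$. Hence $Q(1,x,y)$ is a polynomial in $x^q+y^q$. Its part of top degree is $Q(0,x,y)=C(x^q+y^q)^{m/q}$. Thus $q$ divides $m$, and $q$ is even because $Q(0,1,-1)>0$. Using the symmetry of $Q$, we conclude that

$$
Q(1,x,y)=Q\big(1,(x^q+y^q)^{1/q},0\big)=C\,(1+x^q+y^q)^{m/q}. \tag{19}
$$

In the remaining case $Q\propto|w|^6$, (19) holds with $q=2$.

### E.4 Recovery of the Density

For $\sigma_1,\sigma_2>0$ with $\sigma_1+\sigma_2<m$, (13) gives

$$
M(\sigma_1)M(\sigma_2)M(m-\sigma_1-\sigma_2)=\int_0^\infty\!\!\int_0^\infty\frac{x^{\sigma_1-1}y^{\sigma_2-1}}{Q(1,x,y)}\,dx\,dy .
$$

By (19), the Mellin transform $M_0$ of $\exp(-t^q)$ satisfies the same identity up to a constant factor. Put $L=\log(M/M_0)$ on $(0,m)$. Then $L(\sigma_1)+L(\sigma_2)+L(m-\sigma_1-\sigma_2)$ is constant. Applying $\partial_{\sigma_1}\partial_{\sigma_2}$ gives $L''=0$. Hence $M(\sigma)=C\sigma_w^{\,\sigma}M_0(\sigma)$ for some $C,\sigma_w>0$. By uniqueness of the Mellin transform, $f(t)=C\exp(-|t/\sigma_w|^q)$ almost everywhere. ∎
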